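# Optimality and Uniqueness of Reweighted Belief Propagation for Likelihood Fusion on Irregular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted belief propagation (BP) fuses likelihoods quickly on regular networks. For irregular networks it has been unclear how to choose the weights, and whether BP offers anything over consensus with memory. We answer both questions. Weights obtained from the Perron vector of the non-backtracking matrix give exact fusion on every connected graph with more edges than nodes. On large random networks with any prescribed periodic local structure, they attain the best error exponent possible for any algorithm. When all degrees are at least three, we prove a converse: every time-invariant linear broadcast protocol with periodic coefficients that attains this exponent is this BP algorithm, up to local filtering. Consensus with periodic weights and unlimited memory attains it if and only if the network is regular or biregular.

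## I. Introduction

Nodes that observe a common unknown can form the global posterior by averaging their log-likelihoods. One family of algorithms for this task is linear consensus [2], [3], which can be accelerated with memory or polynomial filtering [4]–[7]. These accelerated methods apply a polynomial, the same at every node, to a weight matrix. A second family is belief propagation (BP). It is exact on trees, and on graphs with cycles it is attenuated [8] or reweighted [9] to avoid counting data repeatedly.

Lindberg, Hendrickx and Wymeersch [1] wrote uniformly reweighted BP for this problem as a linear recursion and optimized its weight on $k$-regular graphs. On large random regular graphs the resulting convergence factor is $1/\sqrt{k-1}$. They handled an irregular graph by first making it regular, and left open the comparison with other algorithms, in particular with consensus with memory. Related results suggest that the two families coincide. Rebeschini and Tatikonda [10] analyzed min-sum splitting as a shift-register consensus scheme. Berthier, Bach and Gaillard [11] showed that on regular graphs message passing is a polynomial filter, and is the best one when the graph is a tree.

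We show that this coincidence is special to regular and biregular graphs. Let $\nu$ be the growth rate of non-backtracking walks in the network. Our contributions are as follows.

1. We give explicit weights for which the recursion of [1] yields the exact average on every connected graph with more edges than nodes (Theorem 2).
2. On a large random lift of any such graph, the error decays by the factor $\nu^{-1/2}$ per round, and no algorithm does better (Theorem 3).
3. For minimum degree three, this algorithm is the *only* periodic time-invariant linear broadcast protocol with that factor, up to local filters (Theorem 4).
4. Under the same degree condition, consensus with memory reaches that factor exactly when the graph is regular or biregular (Theorem 5).

The last two are the main results. The weights are those of the maximal-entropy chain [12] on non-backtracking walks. The upper bound in Theorem 3 rests on [13], [14], and is in the spirit of the cutoff theorem of Lubetzky and Peres [15]. The converses use the classical factorization of Green functions on trees (see [16]) and the polynomial argument of [17] for the decay of inverses. They are related to the loss of entropy of random walks on irregular trees [18], [19], but must also cover signed filters of arbitrary length. For this we average the defect in a Cauchy–Schwarz inequality over complex frequencies near the consensus pole.

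Section II sets up the problem and Section III describes the algorithms. Section IV treats arbitrary graphs, and Section V treats random ones. Section VI gives an example and discusses the scope, and Section VII concludes. Proofs are in the appendices.

### Notation

The all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes constants that do not depend on the iteration $\ell$ or on the size of a lift. "With high probability" refers to $N\to\infty$.

## II. Problem Formulation

The network is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. Node $n$ has neighbors $\mathcal N_n$ and degree $d_n$. The adjacency matrix is $A$, and $Q=\operatorname{diag}(d_n-1)$.

Node $n$ holds $v_n=\log p(y_n|\theta)$. For conditionally independent observations, the log-posterior is $\log p(\theta)+N\bar v$ plus a constant, where $\bar v$ is the average of the $v_n$. Each value of $\theta$ is treated separately, so we take the $v_n$ to be scalars.

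After $\ell$ rounds, node $n$ has an estimate $\hat v^{(\ell)}_n$ that depends only on the data within distance $\ell$. The *worst-case error* $e_\ell$ is the least number such that
$$\|\hat v^{(\ell)}-\bar v\mathbf 1\|\le e_\ell\,\|v-\bar v\mathbf 1\|\qquad\text{for all }v. \tag{1}$$

The *non-backtracking matrix* $B$ is indexed by directed edges. It has entry 1 from $(n,m)$ to $(m,l)$ when $l\neq n$, and 0 otherwise. We assume $|\mathcal E|>N$. Pruning leaves removes only zero eigenvalues of $B$, and after pruning $B$ is irreducible [20]. Hence its spectral radius $\nu$ exceeds 1, and its eigenvalues of modulus $\nu$ are simple and equal $\nu e^{2\pi ij/q}$ for some period $q$. Let $\lambda_*<\nu$ be the largest modulus of the other eigenvalues.

We consider three types of networks.

1. *General graphs* with $|\mathcal E|>N$.
2. *Random lifts.* Fix a general graph $\mathcal H$ with $N_0$ nodes. Replace each node by $N/N_0$ nodes of that *type*, and each edge by an independent uniform perfect matching. The lift has the same $\nu$ as $\mathcal H$. For fixed $\ell$, with high probability all but $o(N)$ nodes have the same $\ell$-neighborhood as in the universal covering tree $\mathcal T$ of $\mathcal H$.
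3. *Erdős–Rényi graphs* of constant mean degree.

Coefficients are *periodic* if they depend only on the types of the nodes involved. In a lift, nodes of one type have identical views of the topology. So any deterministic rule by which anonymous nodes derive coefficients from the topology gives periodic ones.

A linear algorithm $\hat v^{(\ell)}=M_\ell v$ with periodic coefficients can be run on $\mathcal H$, on its lifts and on $\mathcal T$. Let $\mathcal F\subset\mathcal T$ contain one node of each type, and put
$$\|M\|_{\rm F}^2=\sum_{n\in\mathcal F}\sum_{m\in\mathcal T}|M(n,m)|^2,\qquad r=\limsup_{\ell\to\infty}\|M_\ell\|_{\rm F}^{1/\ell}. \tag{2}$$
For independent standard normal data on a random lift, the mean squared error per node tends to $\|M_\ell\|_{\rm F}^2/N_0$ as $N\to\infty$. We call $r$ the *convergence factor*. A lower bound on $r$ thus holds for typical data, and therefore also in the worst case.

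## III. Two Solution Approaches

### A. Consensus with Memory

Let $W$ be a real matrix supported on the edges and the diagonal, with $W\mathbf 1=\mathbf 1$. It need not be symmetric or nonnegative. Let $S$ be a positive diagonal matrix, which can compensate for a nonuniform left eigenvector. *Consensus with memory* is any algorithm
$$\hat v^{(\ell)}=p_\ell(W)Sv,\qquad \deg p_\ell\le\ell,\quad p_\ell(1)=1. \tag{3}$$
This covers Metropolis weights, shift registers of any length, Chebyshev acceleration and time-varying step sizes. It also covers the self-loop construction of [1], which is a polynomial in the Laplacian.

### B. Perron-Reweighted Belief Propagation

We give each direction of an edge its own weight $\rho_{nm}$. Under equality constraints, the log-beliefs and log-messages of reweighted BP are
$$x_n^{(\ell)}=x_n^{(0)}+\sum_{m\in\mathcal N_n}\rho_{nm}\mu^{(\ell)}_{m\to n},\qquad \mu^{(\ell)}_{m\to n}=x_m^{(\ell-1)}-\mu^{(\ell-1)}_{n\to m},$$
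with $\mu^{(0)}=0$. Eliminating the messages as in [1] gives
$$x_n^{(1)}=x_n^{(0)}+\sum_m\rho_{nm}x_m^{(0)},\qquad x_n^{(\ell)}=x_n^{(\ell-2)}+\sum_m\rho_{nm}\big(x_m^{(\ell-1)}-x_n^{(\ell-2)}\big). \tag{4}$$

Appendix A shows that there is a positive vector $\phi$ with
$$(\nu^2I-\nu A+Q)\phi=0. \tag{5}$$
Put $Z=\sum_n\phi_n^2\big(1-(d_n-1)/\nu^2\big)$. *Perron-reweighted BP* (PR-BP) is (4) with
$$\rho_{nm}=\frac{\phi_m}{\nu\phi_n},\qquad x_n^{(0)}=\frac{Z}{2N\phi_n^2}\,v_n. \tag{6}$$
By (5), the update becomes
$$x_n^{(\ell)}=\sum_{m\in\mathcal N_n}\rho_{nm}x_m^{(\ell-1)}-\frac{d_n-1}{\nu^2}\,x_n^{(\ell-2)}. \tag{7}$$

Each node broadcasts one scalar and remembers one earlier iterate. Unlike in (3), the memory coefficient depends on the node. On a $k$-regular graph $\rho_{nm}=1/(k-1)$, the large-graph limit of the optimal weight in [1]. On a lift we use the coefficients of $\mathcal H$.

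*Remark.* The weights need be computed only once, and this can be done in the network. If $q=1$, running (4) with unit weights from $x^{(0)}=\mathbf 1$ gives iterates $w^{(\ell)}$ asymptotically proportional to $\nu^\ell\phi$. Hence $\rho_{nm}=\lim_\ell w_m^{(\ell-1)}/w_n^{(\ell)}$.

### C. Time-Invariant Protocols

To compare PR-BP with other node-dependent designs, write $s_n(u)=\sum_\ell s_n^{(\ell)}u^\ell$ for the scalar sequence broadcast by node $n$. A *protocol* is a system
$$s_n(u)=\sum_{m\in\mathcal N_n}h_{nm}(u)s_m(u)+b_n(u)v_n,\qquad \sum_\ell\hat v_n^{(\ell)}u^\ell=c_n(u)s_n(u). \tag{8}$$
Here $h_{nm},b_n,c_n$ are real rational functions, finite at 0, with $h_{nm}(0)=0$ and $b_n,c_n\not\equiv0$. Feedback from a node to itself is absorbed in their denominators. Thus every link may have its own filter, of any finite order.

A protocol is *consistent* if $M_\ell\mathbf 1\to\mathbf 1$. PR-BP is a protocol with
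$$h^*_{nm}(u)=\frac{\rho_{nm}u}{q_n(u)},\qquad q_n(u)=1+\frac{(d_n-1)u^2}{\nu^2}. \tag{9}$$

## IV. General Convergence Results

The number $N_\ell(n)$ of nodes within distance $\ell$ of $n$ limits every algorithm, including nonlinear ones with identifiers and unbounded messages.

**Proposition 1.** *Every algorithm satisfies*
$$e_\ell^2\ge\frac1{N-1}\sum_n\Big(\frac1{N_\ell(n)}-\frac1N\Big).$$

*Proof.* See Appendix A.

PR-BP converges without any change to the graph.

**Theorem 2.** *Let $\mathcal G$ be connected with $|\mathcal E|>N$. Let $\hat v^{(\ell)}$ be the PR-BP iterate $x^{(\ell)}$ if $q\le2$, and the mean of the last $q$ iterates otherwise. For all data,*
$$\limsup_{\ell\to\infty}\|\hat v^{(\ell)}-\bar v\mathbf 1\|^{1/\ell}\le\lambda_*/\nu<1 .$$

*Proof.* See Appendix A.

## V. Convergence on Specific Graph Types

### A. Random Lifts: Optimality

**Theorem 3.** *Let $\mathcal G$ be a random lift of $\mathcal H$.*

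*(a) Every algorithm has $e_\ell^2\ge\nu^{-\ell}/C-1/N$ for all $\ell$.*

*(b) Let the estimate be a suitable fixed linear combination, depending only on $\mathcal H$, of the last $2N_0$ PR-BP iterates. For each $\delta>0$, with high probability,*
$$e_\ell\le C_\delta\,(\nu^{-1/2}+\delta)^\ell\qquad\text{for all }\ell\ge2N_0 .$$
*The convergence factor of this algorithm is $r=\nu^{-1/2}$.*

*Proof.* See Appendix B.

In particular, fix $\epsilon>0$. After $(1+\epsilon)\log_\nu N$ rounds, every node has error $o(1)\|v-\bar v\mathbf 1\|_\infty$, whatever the data. After $(1-\epsilon)\log_\nu N$ rounds of any algorithm, each node has heard from only $o(N)$ others.

### B. Random Lifts: Uniqueness

**Theorem 4.** *Let $\mathcal H$ have minimum degree at least three. Every consistent periodic protocol has $r\ge\nu^{-1/2}$. If equality holds, there are periodic rational functions $g_n$, finite and nonzero at $u=0$, such that*
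$$h_{nm}(u)=h^*_{nm}(u)\,\frac{g_m(u)}{g_n(u)}\qquad\text{on every directed edge.} \tag{10}$$

*Proof.* See Appendix D.

Equation (10) says that the signals $g_ns_n$ obey the PR-BP recursion, with a filtered input. An optimal protocol is therefore PR-BP seen through an invertible causal filter at each node. Additional memory gives no other way to reach the optimum.

For example, (10) fixes the loop gain $h_{nm}h_{mn}$ of each edge. A uniform weight $\rho>0$ in (4) gives $h_{nm}=\rho u/(1+(\rho d_n-1)u^2)$. Equal loop gains force $\rho=1/\nu$ and
$$\{\rho d_n-1,\ \rho d_m-1\}=\{(d_n-1)/\nu^2,\ (d_m-1)/\nu^2\}.$$
Comparing the differences within each pair gives $d_n=d_m$. So uniform reweighting is optimal only on regular graphs.

### C. Random Lifts: Comparison with Consensus with Memory

The polynomials in (3) are unrelated from one round to the next, so they need a separate result. A graph is *biregular* if it is bipartite with constant degree on each side.

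**Theorem 5.** *Let $\mathcal H$ have minimum degree at least three, and let $W,S$ be periodic.*

*(a) If $\mathcal H$ is regular or biregular, some algorithm (3) has $r=\nu^{-1/2}$.*

*(b) Otherwise, for every $W$ there is $r_W>\nu^{-1/2}$ such that*
$$\|p(W)S\|_{\rm F}\ge(\min_nS_{nn})\,(\ell+1)^{-3/2}\,r_W^{\ell}$$
*for every $\ell\ge1$ and every polynomial $p$ of degree at most $\ell$ with $p(1)=1$.*

*(c) In case (b), one value $r_W>\nu^{-1/2}$ serves for all symmetric $W$ with nonnegative off-diagonal entries.*

*Proof.* See Appendix E.

Outside case (a), the error of PR-BP is thus smaller by a factor exponential in $\ell$, however much memory the consensus algorithm uses.

### D. Erdős–Rényi Graphs

Fix $d>1$. Bordenave, Lelarge and Massoulié [21] proved that, with high probability, the non-backtracking matrix of $\mathbb G(N,d/N)$ has leading eigenvalue $d+o(1)$ and all others of modulus at most $\sqrt d+o(1)$. Components other than the giant have at most one cycle. Theorem 2 therefore gives the following.

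**Corollary 6.** *With high probability, PR-BP on the giant component of $\mathbb G(N,d/N)$ converges to the average over that component with asymptotic factor at most $d^{-1/2}+o(1)$.*

The standard accelerated schemes have no such bound. With high probability the giant contains a path of $2L$ edges, $L=\Omega(\log N)$, whose inner nodes have degree two [22]. Let $W$ be symmetric, with $I-W$ positive semidefinite of norm $\Lambda$, so that edge weights are at most $\Lambda/2$. The tent function of height $L$ on the path has energy at most $L\Lambda$, and its squared distance from the constants is at least $L^3/12$. The condition number of $I-W$ on $\mathbf 1^\perp$ is therefore at least $L^2/12$. Second-order and Chebyshev schemes tuned to the extreme eigenvalues then have factor $1-O(1/\log N)$, even with optimized weights.

## VI. Example and Discussion

Let $\mathcal H$ be the wheel with ten spokes. Then $\nu=3$, and (5) holds with $\phi=3$ on the rim and $\phi=5$ at the hub. The PR-BP coefficients are:

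| Node | Weight on a rim neighbor | Weight on the hub | Memory coefficient |
|---|---|---|---|
| Rim | $1/3$ | $5/9$ | $-2/9$ |
| Hub | $1/5$ | n/a | $-1$ |

On large random lifts the factor is $1/\sqrt3$. No algorithm improves on it, and neither uniform reweighting nor periodic consensus with memory reaches it.

The optimality results concern large networks. We do not claim that (6) is best on every fixed graph. On a regular graph with a poor spectral gap, the tuned weight of [1] is faster. Theorems 4 and 5 assume periodic coefficients, whereas Theorem 3(a) also covers designs that give each node its own. Corollary 6 is an asymptotic statement and does not bound the transient.

## VII. Conclusion

Weights derived from non-backtracking growth make BP converge on irregular graphs, and give the optimal exponent on random lifts. For minimum degree three, optimality determines the protocol up to local filters, and consensus with memory matches it only in the regular and biregular cases. Uniqueness for vector messages or nonperiodic coefficients remains open.

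## Appendix A: Proofs for Sections III and IV

### A. Existence of $\phi$

Let $\xi\ge0$ be a nonzero vector with $B\xi=\nu\xi$, and put $\phi_n=\sum_m\xi_{nm}$. Then $\nu\xi_{nm}+\xi_{mn}=\phi_m$. Combining this with the equation for the reversed edge gives
$$(\nu^2-1)\xi_{nm}=\nu\phi_m-\phi_n.$$
Summing over $m\in\mathcal N_n$ gives (5). If $\phi_n=0$, then (5) forces $\phi$ to vanish on $\mathcal N_n$, and hence everywhere. So $\phi>0$. ∎

### B. Proof of Proposition 1

Let $v_n=\mu+\eta_n$, with independent standard normal $\eta_n$ and an independent $\mu\sim\mathcal N(0,\sigma^2)$. Given $k<N$ of the data, the conditional variance of $\bar v$ tends, as $\sigma\to\infty$, to
$$\Big(\frac{N-k}N\Big)^2\Big(\frac1k+\frac1{N-k}\Big)=\frac1k-\frac1N .$$
The conditional variance bounds the mean squared error of any estimate based on those data. Take $k=N_\ell(n)$, sum over $n$, and use (1) with $\mathbb E\|v-\bar v\mathbf 1\|^2=N-1$. ∎

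### C. Proof of Theorem 2

Let $\Phi=\operatorname{diag}(\phi)$ and
$$P=\begin{bmatrix}\nu^{-1}\Phi^{-1}A\Phi&-\nu^{-2}Q\\ I&0\end{bmatrix},\qquad K=\begin{bmatrix}A&-Q\\ I&0\end{bmatrix}.$$
By (4) and (7),
$$\begin{bmatrix}x^{(\ell)}\\x^{(\ell-1)}\end{bmatrix}=P^{\ell-1}(P+I)\begin{bmatrix}x^{(0)}\\0\end{bmatrix}. \tag{11}$$
With $\Delta=\operatorname{diag}(\Phi,\Phi/\nu)$ we have $P=\nu^{-1}\Delta^{-1}K\Delta$. The Ihara–Bass formula [20] reads
$$\det(zI-B)=(z^2-1)^{|\mathcal E|-N}\det(zI-K).$$
Hence $P$ has the $q$th roots of unity as simple eigenvalues, and its other eigenvalues have modulus at most $\lambda_*/\nu$. The roots other than 1 are removed by $P+I$ when $q=2$, and by averaging when $q>2$.

By (5), the eigenvalue 1 has right eigenvector $\mathbf 1$ and left eigenvector $\big[(\phi_n^2)_n,\ (-(d_n-1)\phi_n^2/\nu^2)_n\big]$. Their inner product is $Z$, which is nonzero because the eigenvalue is simple. The component of (11) along $\mathbf 1$ is therefore $2Z^{-1}\sum_n\phi_n^2x_n^{(0)}=\bar v$. ∎

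## Appendix B: Proof of Theorem 3

Assign a free generator to each edge of $\mathcal H$. A periodic operator of range $\ell$ is then a matrix of polynomials of degree at most $\ell$ in the generators and their inverses. Substituting the random permutations gives its action on the lift. Substituting the regular representation gives its action on disjoint copies of $\mathcal T$. We use two published results.

**Haagerup [14].** Convolution by a function $f$ supported on reduced words of length $k$ has norm at most $(k+1)\|f\|_2$. Summing over $k\le\ell$ and over matrix entries, a periodic operator of range $\ell$ on $\mathcal T$ satisfies
$$\|M\|\le(\ell+1)^{3/2}\|M\|_{\rm F}. \tag{12}$$

**Bordenave–Collins [13].** Fix a polynomial with matrix coefficients. Its norm at independent uniform permutation matrices, restricted to the complement of the constants, converges in probability to its norm in the regular representation.

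The eigenvalues of $B$ of modulus $\nu$ are simple, so balls of radius $\ell$ in $\mathcal T$, and hence in any lift, have at most $C\nu^\ell$ nodes. Proposition 1 now gives (a).

For (b), define $U_{-1}=0$, $U_0=I$ and $U_\ell=AU_{\ell-1}-QU_{\ell-2}$. The blocks of $K^\ell$ are $U_\ell$, $-U_{\ell-1}Q$, $U_{\ell-1}$ and $-U_{\ell-2}Q$. By induction, on $\mathcal T$ the entry $U_\ell(n,m)$ is 1 if the distance from $n$ to $m$ is at most $\ell$ and has the parity of $\ell$, and is 0 otherwise. Hence $\|U_\ell\|_{\rm F}^2\le C\nu^\ell$. By (12),
$$\|P^\ell\|\le C(\ell+1)^{3/2}\nu^{-\ell/2}\qquad\text{on }\mathcal T.$$

Choose $\ell_0$ for which this bound is less than $(\nu^{-1/2}+\delta)^{\ell_0}$. Let $\mathcal X$ be the invariant space of vectors that sum to zero on each type. By [13], with high probability $\|P^{\ell_0}|_{\mathcal X}\|\le(\nu^{-1/2}+\delta)^{\ell_0}$ on the lift. Submultiplicativity gives $\|P^\ell|_{\mathcal X}\|\le C_\delta(\nu^{-1/2}+\delta)^\ell$ for all $\ell$.

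On vectors that are constant on each type, $P$ acts as the matrix $P_{\mathcal H}$ of the base graph. Let $f(z)=\sum_jf_jz^j$ be $\det(zI-P_{\mathcal H})/(z-1)$, normalized so that $f(1)=1$. Then $f(P_{\mathcal H})$ is the spectral projection for the eigenvalue 1. So for $\ell\ge2N_0$ the estimate
$$\hat v^{(\ell)}=\sum_{j=0}^{2N_0-1}f_j\,x^{(\ell-2N_0+1+j)}$$
is exact on data that are constant on each type. The component of $v$ in $\mathcal X$ has mean zero and norm at most $\|v-\bar v\mathbf 1\|$. This proves the bound on $e_\ell$.

Finally, the bound on $\|U_\ell\|_{\rm F}$ gives $r\le\nu^{-1/2}$. The rows of $M_\ell$ sum to 1 and have at most $C\nu^\ell$ nonzero entries, so $r\ge\nu^{-1/2}$. ∎

## Appendix C: The Green Function of a Protocol

From here on, $\mathcal H$ has minimum degree at least three and $B$ is its non-backtracking matrix, which is irreducible. For a nonnegative function $f$ on directed edges, let $\operatorname{sp}(f)$ be the spectral radius of $B\operatorname{diag}(f)$.

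**Lemma 7.** *We have $\operatorname{sp}(f)^2\le\nu\operatorname{sp}(f^2)$. If equality holds and $\operatorname{sp}(f)>0$, then $f_{nm}=\lambda t_m/t_n$ for positive numbers $t_n$, where $\lambda^2=\operatorname{sp}(f^2)/\nu$.*

*Proof.* Cauchy–Schwarz applied to sums over walks gives $\operatorname{sp}(f)^2\le\operatorname{sp}(\mathbb I_{f>0})\operatorname{sp}(f^2)$. If $f$ has a zero, then $\operatorname{sp}(\mathbb I_{f>0})<\nu$ by irreducibility. So in the equality case $f>0$.

Let $\xi$ and $\eta$ be positive right Perron vectors of $B$ and $B\operatorname{diag}(f^2)$. For each edge $e$,
$$\sum_{e'}B_{ee'}f_{e'}\sqrt{\xi_{e'}\eta_{e'}}\le\sqrt{\nu\operatorname{sp}(f^2)}\,\sqrt{\xi_e\eta_e}.$$
Pairing with the left Perron vector of $B\operatorname{diag}(f)$ shows that equality in the lemma forces equality in every row. Thus $f_{e'}^2\eta_{e'}/\xi_{e'}$ is constant over the successors of any edge.

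Since $d_m\ge3$, any two edges leaving $m$ have a common predecessor. So this quantity takes one value $y_m$ on all edges leaving $m$. The equation for $\eta$ gives $\eta_{nm}/\xi_{nm}=y_m/\lambda^2$. Therefore $f_{nm}^2y_m/\lambda^2=y_n$, and we take $t_n=y_n^{-1/2}$. ∎

### A. Factorization on the Tree

For a periodic protocol on $\mathcal T$, define the power series
$$G(u)=(I-h(u))^{-1},\qquad M(u)=\sum_\ell M_\ell u^\ell=c(u)G(u)b(u),$$
where $b$ and $c$ are diagonal. The entry $G_{nm}$ is the sum, over walks from $n$ to $m$, of the product of $h$ along the walk. Write $M^{\mathcal H}(u)$ for the corresponding rational matrix on $\mathcal H$.

For neighbors $n,m$, let $G_{m|n}$ be the sum over closed walks at $m$ that avoid $n$, and put
$$\zeta_{nm}=h_{nm}G_{m|n},\qquad\kappa_{nm}=\zeta_{nm}\zeta_{mn}.$$
These depend only on the types. Cutting a walk at its last visits to the nodes of a geodesic $n_0,\dots,n_k$ gives
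$$G_{n_0n_k}=G_{n_0n_0}\prod_{i=1}^k\zeta_{n_{i-1}n_i}. \tag{13}$$

Decomposing closed walks into excursions gives
$$1/G_{nn}=1-\sum_lh_{nl}G_{l|n}h_{ln}.$$
The same formula without the term $l=m$ gives $1/G_{n|m}$. Subtracting yields $G_{n|m}=(1-\kappa_{nm})G_{nn}$. Substituting back, we obtain
$$\zeta_{nm}=h_{nm}(1-\kappa_{nm})G_{mm},\qquad G_{nn}=1+\sum_{l\in\mathcal N_n}\frac{\kappa_{nl}}{1-\kappa_{nl}}. \tag{14}$$

### B. Averaging Around the Consensus Pole

Assume the following two conditions.

- **(A)** Every entry of $M(u)$ continues analytically to a connected open set $\mathcal U$ containing 0 and 1.
- **(B)** $M^{\mathcal H}(u)$ has a pole at $u=1$.

Then $G$, $\zeta$ and $\kappa$ are meromorphic on $\mathcal U$, and the identities above persist. Call $u$ *generic* if all $h_{nm}$ are finite there, and each of $b_n,c_n,G_{nn},\zeta_{nm}$ that is not identically zero is finite and nonzero there. Fix $\varepsilon_0<1$ such that the disc $|u-1|\le\varepsilon_0$ lies in $\mathcal U$ and all its points other than 1 are generic.

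For $s=1,2$, put
$$\Sigma_{k,s}(u)=\sum_{n\in\mathcal F}\ \sum_{m:\ \operatorname{dist}(n,m)=k}|M_{nm}(u)|^s .$$
Geodesics in $\mathcal T$ correspond to non-backtracking walks in $\mathcal H$. By (13) and Gelfand's formula, at generic points
$$\beta_s(u):=\lim_{k\to\infty}\tfrac1k\log\Sigma_{k,s}(u)=\log\operatorname{sp}\big(|\zeta(u)|^s\big). \tag{15}$$
Let $\langle\cdot\rangle_\varepsilon$ denote the mean over the circle $|u-1|=\varepsilon$.

**Lemma 8.** *Under (A) and (B), $\langle\beta_2\rangle_\varepsilon\ge-\log\nu$ for $0<\varepsilon\le\varepsilon_0$. If equality holds for all such $\varepsilon$, then for $0<|u-1|\le\varepsilon_0$,*
$$|\zeta_{nm}(u)|=\lambda(u)\frac{t_m(u)}{t_n(u)},\qquad\lambda(u)^2=\frac{e^{\beta_2(u)}}\nu,\quad t_n(u)>0. \tag{16}$$

*Proof.* We first show that $\langle\beta_1\rangle_\varepsilon\ge0$. Suppose not. The functions $F_k=k^{-1}\log\Sigma_{k,1}$ are subharmonic, being logarithms of sums of moduli of analytic functions. By (13), they have a common upper bound $C>0$ on the circle. Fatou's lemma gives $\gamma>0$ with $\langle F_k\rangle_\varepsilon\le-2\gamma$ for all large $k$.

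For $|u-1|\le\tau\varepsilon$, the Poisson inequality gives
$$C-F_k(u)\ge\frac{1-\tau}{1+\tau}(C+2\gamma).$$
For small $\tau$ this implies $F_k(u)\le-\gamma$. So $\sum_k\Sigma_{k,1}(u)$ is bounded near 1.

At generic points near 1, the rows of $G(u)$ are then absolutely summable. Summing the identity $(I-h)G=I$ over the columns of each type shows that these sums of $G$ invert $I-h$ on $\mathcal H$. Hence $M^{\mathcal H}(u)$ is obtained by summing $M(u)$ over types, and it is bounded near 1. This contradicts (B).

The zero pattern of $\zeta$ is constant on the punctured disc. So $\beta_1$ and $\beta_2$ are finite and continuous there. Now write
$$\langle\beta_2\rangle_\varepsilon+\log\nu=2\langle\beta_1\rangle_\varepsilon+\langle\beta_2-2\beta_1+\log\nu\rangle_\varepsilon .$$
The last integrand is nonnegative by Lemma 7, which proves the inequality. In the equality case it vanishes on each circle, and Lemma 7 gives (16). ∎

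## Appendix D: Proof of Theorem 4

Consistency and Cauchy–Schwarz give $r\ge\nu^{-1/2}$, as at the end of Appendix B. Suppose that $r=\nu^{-1/2}$.

**Step 1: the modulus of $\zeta$.** Condition (A) holds with $\mathcal U=\{|u|<\sqrt\nu\}$. Consistency gives $(1-u)M^{\mathcal H}(u)\mathbf 1\to\mathbf 1$ as $u\uparrow1$, so (B) holds.

Since $M_\ell$ has range $\ell$,
$$\Sigma_{k,2}(u)^{1/2}\le\sum_{\ell\ge k}\|M_\ell\|_{\rm F}|u|^\ell .$$
Hence $\beta_2(u)\le2\log|u|-\log\nu$. The mean of $\log|u|$ on each circle is zero, so Lemma 8 forces equality throughout the punctured disc. Thus (16) holds with $\lambda(u)=|u|/\nu$.

**Step 2: $\zeta$ up to signs.** Take a spanning tree of $\mathcal H$, directed away from a root. Set $\chi=1$ at the root, and $\chi_m=\chi_n\nu\zeta_{nm}/u$ along the tree edges. By Step 1, for every directed edge the meromorphic function
$$\omega_{nm}=\frac{\nu\zeta_{nm}\chi_n}{u\chi_m}$$
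has modulus one on an open set, and so is constant. Its Laurent coefficients at 0 are real, so $\omega_{nm}=\pm1$.

**Step 3: the signs.** Consider a geodesic of $\mathcal T$ that projects to a walk $e_1,\dots,e_k$ from type $a$ to type $a'$. By (13), the corresponding entry of $M(u)$ is
$$F_{aa'}(u)\,(u/\nu)^k\prod_i\omega_{e_i},\qquad F_{aa'}=c_aG_{aa}b_{a'}\chi_{a'}/\chi_a .$$
By (A), each $F_{aa'}$ is analytic at 1. Sum over walks near $u=0$ and continue meromorphically. This expresses $M^{\mathcal H}_{aa'}$ as $F_{aa'}$ times a rational function with denominator $\det\big(I-(u/\nu)B\operatorname{diag}(\omega)\big)$.

By (B), there is therefore a real $y\ne0$ with $B\operatorname{diag}(\omega)y=\nu y$. It satisfies $\nu|y|\le B|y|$, and irreducibility forces equality with $|y|>0$. So $\omega_{e'}\operatorname{sgn}y_{e'}=\operatorname{sgn}y_e$ whenever $e'$ succeeds $e$.

Any two edges entering $m$ have a common successor. Hence $\operatorname{sgn}y_{nm}=\sigma_m$ depends only on $m$, and $\omega_{nm}=\sigma_m/\sigma_n$. Absorbing $\sigma$ into $\chi$, we get
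$$\zeta_{nm}=\frac u\nu\,\frac{\chi_m}{\chi_n},\qquad\kappa_{nm}=\frac{u^2}{\nu^2}.$$

**Step 4: the protocol.** By (14), $(1-\kappa_{nm})G_{mm}=q_m$, and so $h_{nm}=u\chi_m/(\nu\chi_nq_m)$. This is (10) with $g_n=\chi_n/(\phi_nq_n)$.

The ratio $g_m/g_n=h_{nm}/h^*_{nm}$ is rational. It is finite at 0 because $h_{nm}(0)=0$ and $h^*_{nm}$ has a simple zero there. The reversed edge shows the same for its reciprocal. Dividing all $g_n$ by the one at the root completes the proof. ∎

## Appendix E: Proof of Theorem 5

All operator norms below are on $\mathcal T$.

### A. Part (a)

Let the degrees be $\alpha+1$ and $\alpha'+1$, equal in the regular case. Then $\nu=\sqrt{\alpha\alpha'}$. Take $W=\operatorname{diag}(1/d_n)A$ and $S_{nn}=\bar d/d_n$, where $\bar d$ is the mean degree. The matrix $W$ is similar to $A/\sqrt{(\alpha+1)(\alpha'+1)}$.

The spectrum of $A^2$ on $\mathcal T$ lies in $\{0\}\cup[\alpha+\alpha'-2\nu,\ \alpha+\alpha'+2\nu]$ [23]. With $T_j$ the Chebyshev polynomial, set
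$$p(z)=z\,\frac{T_j(y(z))}{T_j(y(1))},\qquad y(z)=\frac{(\alpha+1)(\alpha'+1)z^2-\alpha-\alpha'}{2\nu}.$$
We have $y(1)=(\nu+\nu^{-1})/2$, so $T_j(y(1))\ge\nu^j/2$. Thus $p$ has degree $2j+1$ and $\|p(W)\|\le C\nu^{-j}$.

Multiply $p$ by a fixed polynomial that equals 1 at 1 and vanishes at the other eigenvalues of $W$ on $\mathcal H$. The algorithm is then exact on constant data, and $r=\nu^{-1/2}$. ∎

### B. Part (b)

By (12), it suffices to prove $\|p(W)\|\ge r_W^\ell$. If $\|p(W)\|\ge1$ whenever $p(1)=1$, take $r_W=1$. Otherwise fix $p_0$ with $\|p_0(W)\|<1=p_0(1)$.

The set $\{z:|p_0(z)|>\|p_0(W)\|\}$ contains 1 and a neighborhood of infinity, and avoids the spectrum of $W$. It is connected, since the maximum principle excludes bounded components. Consequently $M(u)=(I-uW)^{-1}$ satisfies (A). It satisfies (B) because $W\mathbf 1=\mathbf 1$. It is the transfer function of the protocol
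$$h_{nm}=\frac{uW_{nm}}{1-uW_{nn}},\qquad b_n=\frac1{1-uW_{nn}},\qquad c_n=1 .$$

**Step 1: every filter is limited by $\beta_2$.** Let $p$ have degree at most $\ell$, with $p(1)=1$. The operator $\big(p(1/u)^jI-p(W)^j\big)M(u)$ is a polynomial in $W$ of degree less than $j\ell$. Its entries at distance $j\ell$ vanish, so
$$|p(1/u)|^{2j}\,\Sigma_{j\ell,2}(u)\le N_0\|M(u)\|^2\|p(W)\|^{2j}.$$
Letting $j\to\infty$ gives
$$\log|p(1/u)|+\tfrac\ell2\beta_2(u)\le\log\|p(W)\|. \tag{17}$$
By subharmonicity, $\langle\log|p(1/u)|\rangle_\varepsilon\ge0$. Hence
$$\|p(W)\|^{1/\ell}\ge\exp\big(\tfrac12\langle\beta_2\rangle_\varepsilon\big). \tag{18}$$
The right side does not depend on $p$ or $\ell$. It remains to show that the inequality of Lemma 8 is strict for some $\varepsilon$.

**Step 2: equality constrains the degrees.** Suppose equality holds for every $\varepsilon$. By (16), all $\kappa_{nm}$ have the same nonzero modulus on an open set. As in Appendix D, $\kappa_{nm}=\omega_{nm}\kappa$ for one function $\kappa$ and signs $\omega_{nm}$. Since $\kappa_{nm}=W_{nm}W_{mn}u^2+O(u^3)$ and no $\zeta_{nm}$ vanishes identically, $W_{nm}W_{mn}=\omega_{nm}a$ for some $a\ne0$.

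Multiplying the first identity in (14) by its reverse gives
$$\frac{G_{nn}(1-\omega_{nm}\kappa)^2}{1-uW_{nn}}=\frac{\kappa\,(1-uW_{mm})}{a\,u^2\,G_{mm}}.$$
The right side is the same for any two neighbors $n,n'$ of $m$. Since $G_{nn}=1+O(u^2)$ and $\kappa=O(u^2)$, the first-order terms give $W_{nn}=W_{n'n'}$. The second identity in (14) now gives
$$R_n(y)(1-\omega_{nm}y)^2=R_{n'}(y)(1-\omega_{n'm}y)^2,\qquad R_n(y)=1+\sum_{l\in\mathcal N_n}\frac{\omega_{nl}y}{1-\omega_{nl}y},$$
at $y=\kappa(u)$. As $\kappa$ is nonconstant, this is an identity of rational functions. Divide by $y^2$ and let $y\to\infty$ to obtain $1-d_n=1-d_{n'}$.

So nodes with a common neighbor have equal degrees. A connected graph with this property is regular or biregular, contrary to hypothesis. ∎

### C. Part (c)

Suppose there are such matrices $W_j$, and polynomials $p_j$ of degree at most $\ell_j$ with $p_j(1)=1$, for which
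$$\limsup_j\|p_j(W_j)\|^{1/\ell_j}\le\nu^{-1/2}.$$
Rescaling $I-W_j$ only changes the variable of $p_j$ affinely. We may thus assume that the largest off-diagonal entry is $1/(2\max_nd_n)$. Then $W_j$ is stochastic and positive semidefinite. For large $j$, $\|p_j(W_j)\|<1$ implies $\|W_j\|<1$.

We first show that the edge weights stay bounded away from zero. Dropping the index $j$, put $\Gamma=(I-W)^{-1}=\sum_kW^k$ and $f_{nm}=\Gamma_{nm}/\Gamma_{nn}$. By symmetry, $f_{nm}$ is the probability of hitting $n$ from $m$, so it lies in $[0,1]$. Also $f_{nm}=\zeta_{nm}b_m/b_n$ at $u=1$, so $\Gamma$ factorizes along geodesics with factors $f$.

The rows of $\Gamma$ have infinite sum, so $\operatorname{sp}(f)\ge1$. The argument for (17) at $u=1$ gives $\operatorname{sp}(f^2)\le\|p(W)\|^{2/\ell}$. Any subsequential limit $f^*$ therefore attains equality in Lemma 7. It is positive, and $f^*_{nm}f^*_{mn}=\nu^{-2}<1$.

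By (14),
$$f_{nm}=W_{nm}(1-f_{nm}f_{mn})\Gamma_{mm}.$$
So the weights of edges that meet at a node have bounded ratios along the subsequence. By connectivity and the normalization, a further subsequence converges to a matrix $W$ that is positive on every edge.

The Laplacian of a tree with degrees at least three is bounded below by a positive constant, so $\|W\|<1$. Step 2 of part (b) gives a circle, as small as we like, on which $\langle\beta_2\rangle_\varepsilon>-\log\nu$ for $W$. On that circle the resolvents of $W_j$ converge uniformly, and by (15) so do their functions $\beta_2$. For large $j$, (18) contradicts the choice of $p_j$. ∎
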